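# Beyond $1-1/e$ in Resource-Aware Distributed Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well robots can maximize a monotone, submodular, and 2nd-order submodular function when each robot sees only the actions of its in-neighbors. Xu and Tzoumas proved the bound $\frac12(\mathsf{OPT}-C)$, where $C$ is the total overlap between robots and their non-neighbors. We raise the coefficient above $1-1/e$ on every network, including directed and disconnected ones. If the two-way links form a $k$-colorable graph, a randomized algorithm attains the coefficient $1-1/e+1/(200k)$, up to an error $\epsilon\,\mathsf{OPT}$. Each message is one action, and for fixed $k$ the number of rounds does not depend on the number of robots. A gain of order $1/k$ is optimal for polynomial-time algorithms unless NP = RP, and unconditionally for algorithms with sublogarithmically many rounds. On networks of subexponential growth, a second algorithm attains the optimal coefficient $1$, up to the same error, with on-board resources independent of the number of robots.

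## I. Introduction

Robot teams often have to avoid collecting the same information twice. Examples include:

- *Mapping*, where cameras should view different regions;
- *Monitoring*, where sensors should detect different events;
- *Tracking*, where vehicles should follow different targets.

In such tasks, each robot $i\in\mathcal N$ picks an action from a finite set $\mathcal V_i$, and the team seeks

$$\mathsf{OPT}\triangleq\max_{s_i\in\mathcal V_i,\ i\in\mathcal N} f(\{s_i\}_{i\in\mathcal N}) \tag{1}$$

for a submodular $f$. A robot with limited resources hears only a few teammates, and cannot see its overlap with the rest. Xu and Tzoumas [1] measure this unseen overlap by a quantity $\mathsf{coin}_i$. Their main theorem states that the Resource-Aware distributed Greedy algorithm (RAG) achieves

$$f(S^{\mathsf{RAG}})\ge\tfrac12(\mathsf{OPT}-C),\qquad C\triangleq\sum_{i}\mathsf{coin}_i. \tag{2}$$

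We ask how large the coefficient in (2) can be.

**Related Work.** The factor $1/2$ comes from sequential greedy [6], whose limited-information versions are studied in [7], [8]. The journal version of [1] refines (2) to $(\mathsf{OPT}-\kappa C(S))/(1+\kappa)$, where $\kappa$ is the curvature and $C(S)\le C$ is the overlap at the selected actions [2]. Recent online extensions [3]–[5] keep the worst-case coefficient $1/2$.

Centralized algorithms achieve $1-1/e$ [9], or $1-\kappa/e-\epsilon$ [10], and these factors are optimal in general [10], [11]. Consensus methods reach them on connected networks by spreading information about all robots [12]–[14]. Better factors are known for special problems. For example, $1-(1-1/k)^k$ is achievable for explicit coverage instances in which each element lies in at most $k$ sets [15], and for submodular welfare with $k$ bidders [16]. We know of no earlier coefficient above $1-1/e$ for the general problem of [1].

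**Contributions.** The bounds below hold in expectation, up to an error $\epsilon\,\mathsf{OPT}$. Let $k$ bound the chromatic number of the graph of two-way links. One can always take the largest in-degree plus one.

**1. Every Network.** We achieve
$$\Big(1-\frac1e+\frac1{200k}\Big)(\mathsf{OPT}-C).$$
A second tuning of the same algorithm achieves $(1-e^{-1-1/(4k)})\,\mathsf{OPT}-(1+1/e)\,C$. Its leading coefficient exceeds $0.675$ on bipartite networks and $0.654$ on planar ones. Both bounds have curvature versions (Theorem 1).

**2. Networks of Subexponential Growth.** We achieve $\mathsf{OPT}-C$, twice the bound (2), with resources independent of the team size (Theorem 2). This covers range-limited robot networks of bounded density.

**3. Tightness.** On $k$-colorable networks, neither polynomial-time nor $o(\log|\mathcal N|)$-round algorithms can exceed $1-1/e+1/(ek)$, the former unless NP = RP (Theorem 3). The optimal coefficient is therefore $1-1/e+\Theta(1/k)$.

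The main new step is Lemma 2. It shows that, on a $k$-colorable network, marginal gains can decay substantially only if robots overlap with their own independent samples or with their non-neighbors. We turn both kinds of overlap into slack in the usual $1-1/e$ analysis.

## II. Distributed Submodular Maximization from Local Information

We use the following notation:

- $\mathcal G=(\mathcal N,\mathcal E)$ is a directed network on $\mathcal N=[n]\triangleq\{1,\dots,n\}$.
- $\mathcal N_i^-$ is the set of in-neighbors of $i$, and $\Delta\triangleq\max_i|\mathcal N_i^-|$.
- $\bar{\mathcal N}_i\triangleq\mathcal N_i^-\cup\{i\}$ and $\mathcal N_i^c\triangleq\mathcal N\setminus\bar{\mathcal N}_i$.
- $\mathcal V$ is the disjoint union of the $\mathcal V_i$, and $K\ge2$ bounds every $|\mathcal V_i|$.
- $f(A\mid X)\triangleq f(A\cup X)-f(X)$, and $m_i\triangleq\max_{a\in\mathcal V_i}f(a)$.
- $I(A;B\mid X)\triangleq f(A\mid X)-f(A\mid B\cup X)$ is the *overlap* of $A$ and $B$ given $X$. We omit $X$ when it is empty.
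- $O=\{o_i\}_{i\in\mathcal N}$ is an optimal solution of (1).

**Communication Network.** The network is fixed and rounds are synchronous. Agents $i,j$ have a *two-way link* if $(i,j),(j,i)\in\mathcal E$. We call $\mathcal G$ *$k$-colorable* if $\mathcal N$ splits into $k$ possibly empty classes, none containing a two-way link. Every network is $(\Delta+1)$-colorable.

**Objective Function.** As in [1], $f:2^{\mathcal V}\to\mathbb R$ is normalized, non-decreasing, submodular, and 2nd-order submodular.

**Definition 1 (2nd-order Submodularity).** $f$ is 2nd-order submodular if $I(s;A\mid X)\ge I(s;A\mid X\cup B)$ for all $s\in\mathcal V$ and disjoint $A,B,X\subseteq\mathcal V$.

Weighted coverage functions have all four properties. We call $\kappa\in[0,1]$ a *curvature bound* if $f(a\mid\mathcal V\setminus\{a\})\ge(1-\kappa)f(a)$ for all $a$. The value $\kappa=1$ is always valid.

**Definition 2 (Centralization of Information [1], [2]).** For a joint action $S=\{s_i\}_{i\in\mathcal N}$, let
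$$\mathsf{coin}_i(S)\triangleq I\big(s_i;\{s_j\}_{j\in\mathcal N_i^c}\big),\qquad \mathsf{coin}_i\triangleq\max_S\mathsf{coin}_i(S).$$
Their sums over $i$ are $C(S)$ and $C$, respectively.

**Problem Definition.** The agents must approximately solve (1) under the following restriction, which RAG also obeys.

**Assumption 1 (Local Information).** An agent transmits only its own actions and numbers, and only to its out-neighbors. It accesses $f$ only by evaluating sets of its own and its in-neighbors' actions.

## III. The Thinned Hedge and Cluster-and-Solve Algorithms

### A. Thinned Hedge (TH)

In TH, each agent runs multiplicative weights against a randomly thinned sample of its neighborhood's actions. The agents know $k$ and $\kappa$, but need no coloring. They also share one random index $\tau^\star$, uniform on $[T]$, which can be drawn before deployment.

The thinning rate is drawn according to a weight function $w$ on $[0,1]$. Given a function $\nu$, define $p$ and $w$ by

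$$p'=p+\nu,\qquad p(1)=1,\qquad w\triangleq p+2\nu=p'+\nu. \tag{3}$$

We use two choices.

- **Tuning A:** $\nu(t)=\frac{t}{12k}$ for $t\le\frac45$, and $\nu(t)=-\frac{2}{15k}$ for $t>\frac45$. Then $p(t)=e^t\big(e^{-1}-\int_t^1e^{-s}\nu(s)\,ds\big)$.
- **Tuning B:** $p(t)=\exp\big(t-1+\frac{t^2-1}{4k}\big)$ and $\nu(t)=\frac{t\,p(t)}{2k}$.

Let $\omega\triangleq\int_0^1w$. We check in Section V that $w>0$ and $\omega\le1$. Also let
$$\tilde f(A)\triangleq f(A)-(1-\kappa)\sum_{a\in A}f(a).$$

**Algorithm 1: TH, at agent $i$.**

1. Let $x_i$ be uniform on $\mathcal V_i$, and set $\eta=\sqrt{8\ln K/T}$.
2. For $\tau=1,\dots,T$:
   - Draw $b_i\sim x_i$, transmit it, and receive $\{b_j\}_{j\in\mathcal N_i^-}$.
   - Draw $t$ with density $w/\omega$. Form $B$ by keeping each $b_j$, $j\in\bar{\mathcal N}_i$, independently with probability $t$.
   - For each $a\in\mathcal V_i$, set $r_i(a)=\omega\tilde f(a\mid B)+(1-\kappa)f(a)$.
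   - If $m_i>0$, multiply each $x_i(a)$ by $\exp(\eta\, r_i(a)/m_i)$ and renormalize.
3. Return the action $b_i$ drawn in round $\tau^\star$.

The set $B$ may contain the agent's *own* sample. The analysis depends on this.

**Remark 1 (Origins).** Setting $\nu=0$ gives $w(t)=e^{t-1}$, the non-oblivious weight of Filmus and Ward [17] and Zhang et al. [18]. That weight is used for multi-agent coordination in [13], [14]. The split of $f$ into $\tilde f$ and a linear part follows [10]. Regret bounds are combined with $\mathsf{coin}$ in [3], [4], in the manner of smoothness arguments [19]. What is new here is the perturbation $\nu$ and the inequality that permits it.

### B. Cluster-and-Solve (CS)

Let $d(v,i)$ be the directed hop distance from $v$ to $i$. Let $D(R)$ be a known upper bound on both $|\{v:d(v,i)\le R\}|$ and $|\{v:d(i,v)\le R\}|$, for all $i$. Given $\epsilon\in(0,1)$, choose an integer $R$ such that

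$$D(R)\,(1-\epsilon/2)^R\le\epsilon/2, \tag{4}$$

and write $D=D(R)$. A family of networks has *subexponential growth* if it admits a common bound $D(R)=e^{o(R)}$. For such a family, $R$ and $D$ depend only on $\epsilon$.

**Algorithm 2: CS.**

1. Each agent $v$ independently draws an integer $\xi_v\ge0$ with $\Pr[\xi_v\ge r]=(1-\epsilon/2)^r$, and sets $R_v=\min(\xi_v,R)$.
2. The *leader* of $i$ is the largest $v$ with $d(v,i)\le R_v$. Agent $i$ is *active* if this inequality is strict for its leader.
3. The *clusters* are the strongly connected components of the subgraph induced by the active agents.
4. For active $i$, let $P_i$ be the set of its in-neighbors $j<i$ in the same cluster. Agent $i$ receives their action sets and tabulates $g_i(S)\triangleq f(s_i\mid\{s_j\}_{j\in P_i})$ by action indices.
5. Each cluster shares these numerical tables and selects the lexicographically first maximizer of the sum of its $g_i$. Inactive agents select arbitrary actions.

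Steps 1–2 apply the decomposition of Linial and Saks [20] to directed distances. CS needs no shared randomness. It relays numbers within a bounded distance, but never relays actions.

## IV. Computation, Communication, and Memory Requirements

**Proposition 1 (Requirements of TH).** TH uses $T$ rounds, and each message is one action. Agent $i$ performs $O(T|\mathcal V_i|)$ function evaluations. It stores $O(|\mathcal V_i|)$ numbers and $|\mathcal N_i^-|$ received actions.

This is immediate from Algorithm 1. Theorem 1 shows that $T=O(k^2\epsilon^{-2}\log K)$ suffices.

**Proposition 2 (Requirements of CS).** Every cluster has at most $D$ agents. With one number or action per message, CS uses $O(RD+D^2K^{\Delta+1})$ rounds. Each agent performs $O(K^{\Delta+1})$ function evaluations and uses $K^{D}\,\mathrm{poly}(R,D)$ further operations and memory.

*Proof.* Suppose $j$ is active with leader $v$, and $(j,i)\in\mathcal E$. Then $d(v,i)\le d(v,j)+1\le R_v$, so the leader of $i$ is at least $v$. Leaders therefore do not decrease along paths of active agents. Hence each cluster has a common leader, and at most $D$ agents share a leader.

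Leaders are found in $R$ flooding phases, each carrying $O(D)$ numbers per link. Active agents with the same leader then flood their in-neighbor lists among themselves for $D$ phases. Each agent learns the subgraph of its ancestors in that group, which determines its cluster. Sending action sets takes $K$ rounds. Sharing the tables takes $D$ phases, each carrying at most $D$ tables of at most $K^{\Delta+1}$ entries. Step 5 enumerates at most $K^D$ joint actions. ∎

**Remark 2 (Robot Networks).** Suppose robots in $\mathbb R^3$ have bounded communication range and bounded density. Then $D(R)=O(R^3)$, so $R=O(\epsilon^{-1}\log(2/\epsilon))$ satisfies (4). All costs of CS are then independent of $n$, although they grow rapidly as $\epsilon$ decreases.

## V. Approximation Guarantees

### A. Overlap on Colorable Networks

Overlap is symmetric, nonnegative, and non-decreasing in its first two arguments. It satisfies the chain rule
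$$I(A;B\cup B'\mid X)=I(A;B\mid X)+I(A;B'\mid X\cup B).$$

**Lemma 1.** For arbitrary sets, $I(A;B\mid X)$ is non-increasing in $X$. Moreover, for any list $c_1,\dots,c_m$ of actions, with repetitions allowed,

$$f(\{c_1,\dots,c_m\}\mid X)\ge\sum_rf(c_r\mid X)-\sum_{q<r}I(c_q;c_r\mid X). \tag{5}$$

*Proof.* By the chain rule, the first claim reduces to $I(a;b\mid X)\ge I(a;b\mid X\cup\{c\})$ for $c\notin X$. If $a$ or $b$ lies in $X\cup\{c\}$, the right side is zero. If $a=b$, the inequality is submodularity. Otherwise it is Definition 1.

The $r$-th increment of the left side of (5) is $f(c_r\mid X)-I(c_r;\{c_q\}_{q<r}\mid X)$. By the chain rule and the first claim, the subtracted term is at most $\sum_{q<r}I(c_q;c_r\mid X)$. ∎

Fix arbitrary distributions $x_i$ on $\mathcal V_i$. Draw $a_i,a_i',b_i\sim x_i$ and $\theta_i$ uniform on $[0,1]$, all independently. Let $B_t\triangleq\{b_j:\theta_j\le t\}$. Write $B_t[Z]$ for its restriction to the agents in $Z$, and let $B_t^{-i}\triangleq B_t[\mathcal N\setminus\{i\}]$. Define the polynomials

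$$
\begin{aligned}
G(t)&\triangleq\mathbb E f(B_t), & M(t)&\triangleq\sum_i\mathbb E f(a_i\mid B_t),\\
\sigma(t)&\triangleq\sum_i\mathbb E\, I(a_i;a_i'\mid B_t^{-i}),\quad & J(t)&\triangleq\sum_i\mathbb E\, I(a_i;B_t[\mathcal N_i^c]),
\end{aligned}
$$

and let $\Phi\triangleq G+2M$. We have $G(0)=J(0)=0$ and $J(1)=\mathbb E\,C(B_1)$.

Differentiating in each agent's inclusion probability gives

$$G'(t)=\sum_i\mathbb E f(a_i\mid B_t^{-i})=M(t)+t\sigma(t), \tag{6}$$

$$J'(t)=\sum_i\sum_{l\in\mathcal N_i^c}\mathbb E\, I\big(a_i;a_l\mid B_t[\mathcal N_i^c\setminus\{l\}]\big)\ \ge\ \sum_i\sum_{l\in\mathcal N_i^c}\mathbb E\, I(a_i;a_l\mid B_t). \tag{7}$$

The second equality in (6) holds because $b_i$ is present with probability $t$. Lemma 1 gives the inequality in (7), and also shows that the nonnegative function $J'$ is non-increasing.

**Lemma 2 (Decay Forces Overlap).** Let $\mathcal G$ be $k$-colorable. Let $Y\supseteq B_t$ be any set determined by $(b_j,\theta_j)_{j\in\mathcal N}$. Then

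$$\Phi(t)\le\mathbb E f(Y)+2\sum_i\mathbb E f(a_i\mid Y)+2k\,[\sigma(t)+2J'(t)]. \tag{8}$$

*Proof.* For each color class $Z$, form a list $A_Z$ containing $2k$ fresh independent samples from $x_i$ for every $i\in Z$. By (5), monotonicity, and submodularity,

$$f(B_t)+\sum_{c\in A_Z}f(c\mid B_t)-\sum_{\text{pairs }c,c'\text{ in }A_Z}I(c;c'\mid B_t)\ \le\ f(B_t\cup A_Z)\ \le\ f(Y)+\sum_{c\in A_Z}f(c\mid Y).$$

Take expectations and sum over the $k$ classes. There are two kinds of pairs.

- Each agent contributes $\binom{2k}2\le2k^2$ pairs of its own samples. By Lemma 1, their total expected overlap is at most $2k^2\sigma(t)$.
- Two agents $i\ne l$ in one class contribute $4k^2$ pairs. They have no two-way link, so $l\in\mathcal N_i^c$ or $i\in\mathcal N_l^c$. By (7), the total expected overlap of all such pairs is at most $4k^2J'(t)$.

Hence
$$kG(t)+2kM(t)-2k^2[\sigma(t)+2J'(t)]\le k\,\mathbb Ef(Y)+2k\sum_i\mathbb Ef(a_i\mid Y).$$
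Dividing by $k$ gives (8). ∎

The next lemma shows that if the joint distribution has low value, the agents gain, in total and by their local estimates, from switching to $O$. Its constants are

$$
\begin{aligned}
&\text{Tuning A:}&&\alpha=\beta=1-1/e+\gamma/k,\\
&\text{Tuning B:}&&\alpha=1-e^{-1-1/(4k)},\qquad\beta=1+1/e,
\end{aligned} \tag{9}
$$

where
$$\gamma\triangleq\tfrac1{12}\big(1-\tfrac95e^{-4/5}\big)-\tfrac2{15}\big(e^{-4/5}-e^{-1}\big)=0.00507\ldots>\tfrac1{200}.$$

**Lemma 3.** For either tuning, $w>0$ and $\omega\le1$. On a $k$-colorable network,

$$\Gamma\triangleq\sum_i\int_0^1w(t)\,\mathbb E\big[f(o_i\mid B_t[\bar{\mathcal N}_i])-f(a_i\mid B_t[\bar{\mathcal N}_i])\big]dt\ \ge\ \alpha f(O)-G(1)-\beta J(1).$$

This holds for every joint action $O$, whether or not it is optimal.

*Proof.* Integrals without limits are over $[0,1]$.

*The weights.* In Tuning A, the positive and negative parts of $\nu$ both have mass $2/(75k)$, so $\int\nu=0$. Direct integration gives $\int e^{-s}\nu(s)\,ds=\gamma/k$. Since $\nu$ is first nonnegative and then negative, $\int_t^1e^{-s}\nu(s)\,ds\le\gamma/k$ for all $t$. Thus $p\ge1/e-\gamma>1/3$. It follows that $w\ge1/3$ on $[0,4/5]$, and that $w\ge1/3-4/15>0$ elsewhere. By (3), $\omega=1-p(0)=\alpha<1$.

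In Tuning B, $w=(1+t/k)p>0$ and $p\le e^{t-1}$. Hence $\omega\le\int(1+t)e^{t-1}=1$.

*A common bound.* Let $H(t)\triangleq\mathbb Ef(B_t\cup O)-f(O)\ge0$. Submodularity gives
$$\sum_i\mathbb Ef(o_i\mid B_t[\bar{\mathcal N}_i])\ge\mathbb Ef(O\mid B_t)=f(O)+H(t)-G(t).$$
Lemma 1 gives
$$f(a_i\mid B_t[\bar{\mathcal N}_i])-f(a_i\mid B_t)=I\big(a_i;B_t[\mathcal N_i^c]\mid B_t[\bar{\mathcal N}_i]\big)\le I(a_i;B_t[\mathcal N_i^c]).$$
Therefore $\Gamma\ge\int w\,[f(O)+H-G-M-J]$. By (3) and (6),
$$w(G+M)=(p'+\nu)G+(p+2\nu)M=(pG)'-tp\sigma+\nu\Phi.$$
Since $p(1)=1$ and $G(0)=0$, we obtain

$$\Gamma\ge\omega f(O)-G(1)+\int\big(wH+tp\sigma-\nu\Phi-wJ\big). \tag{10}$$

*Tuning A.* Let $u$ minimize $\Phi$ on $[4/5,1]$. For $t\le4/5$, Lemma 2 with $Y=B_u$ gives
$$\Phi(t)-\Phi(u)\le2k[\sigma(t)+2J'(t)].$$
Set $\Lambda(t)\triangleq\int_0^tw$, so that $\Lambda(t)\ge t/3$ on $[0,4/5]$. Using $\int\nu=0$ and $p>1/3$,
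$$\int\nu\Phi\le\int_0^{4/5}\nu\,[\Phi-\Phi(u)]\le\int_0^{4/5}\Big(\frac t6\sigma+\frac t3J'\Big)\le\int(tp\sigma+\Lambda J').$$
Substitute this into (10) and drop $wH\ge0$. The claim follows because $\int(wJ+\Lambda J')=\Lambda(1)J(1)=\alpha J(1)$.

*Tuning B.* We have
$$H'(t)=\sum_i\mathbb Ef(a_i\mid B_t^{-i}\cup O)\ge\sum_i\mathbb Ef(a_i\mid B_t\cup O).$$
Lemma 2 with $Y=B_t\cup O$ therefore gives
$$\Phi\le f(O)+H+2H'+2k(\sigma+2J').$$
Since $H'$ is non-increasing and $H(0)=0$, we have $tH'\le H$. Thus $\nu(H+2H')\le(\nu+p/k)H\le wH$, and so
$$\nu\Phi\le\nu f(O)+wH+tp\sigma+2tpJ'.$$
As $\int(w-\nu)=1-p(0)=\alpha$, inequality (10) yields
$$\Gamma\ge\alpha f(O)-G(1)-\int(wJ+2tpJ').$$

The last integral equals $\int qJ'$, where $q(t)\triangleq2tp(t)+\int_t^1w$. The function $q$ is increasing, because $q'=p\,(1+2t+(t^2-t)/k)>0$. The function $J'$ is non-increasing. Chebyshev's integral inequality gives $\int qJ'\le J(1)\int q$. Finally,
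$$\int q=\int t\,(2p+w)\le\int(3t+t^2)e^{t-1}=1+1/e.\qquad∎$$

The last lemma of this subsection removes the dependence of the round count on $n$.

**Lemma 4.** On a $k$-colorable network, $\sum_im_i\le k\,\mathsf{OPT}+2C$.

*Proof.* Fix a color class $Z$, and for $i\in Z$ choose $s_i$ with $f(s_i)=m_i$. With all indices in $Z$, the chain rule gives
$$\sum_im_i-f(\{s_i\}_{i\in Z})=\sum_iI(s_i;\{s_j\}_{j<i})=\sum_{j<i}I\big(s_i;s_j\mid\{s_l\}_{j<l<i}\big).$$
Charge each pair to an endpoint that does not hear the other. In each term charged to agent $i$, delete from the conditioning set all actions of agents outside $\mathcal N_i^c$. By Lemma 1, the term does not decrease.

By the chain rule, the charges to $i$ from smaller indices now sum to at most $I(s_i;\{s_j\}_{j<i,\,j\in\mathcal N_i^c})\le\mathsf{coin}_i$. The same bound holds for larger indices. Hence $\sum_{i\in Z}m_i\le\mathsf{OPT}+2\sum_{i\in Z}\mathsf{coin}_i$. Sum over the classes. ∎

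### B. Approximation Guarantee of TH

**Theorem 1 (Every Network).** Let $\mathcal G$ be $k$-colorable, let $\kappa$ be a curvature bound, and let $(\alpha,\beta)$ be as in (9). The output $S$ of TH satisfies

$$\mathbb Ef(S)\ge[1-\kappa(1-\alpha)]\,\mathsf{OPT}-\beta\,\mathbb E\,C(S)-\sqrt{\frac{\ln K}{2T}}\sum_im_i. \tag{11}$$

In particular, take $\kappa=1$ and $T\ge(k+2)^2\ln K/(2\epsilon^2)$. Then Tunings A and B give, respectively,

$$\mathbb Ef(S)\ge\Big(1-\frac1e+\frac1{200k}\Big)(\mathsf{OPT}-C)-\epsilon\,\mathsf{OPT}, \tag{12}$$

$$\mathbb Ef(S)\ge\Big(1-e^{-1-\frac1{4k}}-\epsilon\Big)\mathsf{OPT}-\Big(1+\frac1e\Big)C. \tag{13}$$

*Proof.* The function $\tilde f$ is normalized, non-decreasing, and submodular. It has the same overlaps $I(a;b\mid X)$ as $f$ for $a\ne b$. Hence Lemmas 1–3 apply to $\tilde f$, and $C(S)$ is the same for both functions. Write $\ell\triangleq f-\tilde f$ for the linear part.

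Since $\omega\le1$, the rewards of agent $i$ lie in $[0,m_i]$. Let $x_i^\tau$ and $r_i^\tau$ be its distribution and reward vector in round $\tau$. The regret bound for multiplicative weights [21, Theorem 2.2] holds for every reward sequence, and gives

$$\frac1T\sum_{\tau=1}^T\big[r_i^\tau(o_i)-\langle x_i^\tau,r_i^\tau\rangle\big]\le m_i\sqrt{\frac{\ln K}{2T}}. \tag{14}$$

Condition on the history before round $\tau$, and write $\mathbb E_\tau$ for the conditional expectation. The joint sample $S^\tau$ of that round has the product distribution $\prod_ix_i^\tau$. Given $t$, agent $i$'s set $B$ is distributed as $B_t[\bar{\mathcal N}_i]$. Lemma 3, applied to $\tilde f$, yields

$$
\begin{aligned}
\sum_i\mathbb E_\tau\big[r_i^\tau(o_i)-\langle x_i^\tau,r_i^\tau\rangle\big]
&\ge\alpha\tilde f(O)-\mathbb E_\tau\tilde f(S^\tau)-\beta\,\mathbb E_\tau C(S^\tau)+\ell(O)-\mathbb E_\tau\ell(S^\tau)\\
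&=\alpha f(O)+(1-\alpha)\ell(O)-\mathbb E_\tau f(S^\tau)-\beta\,\mathbb E_\tau C(S^\tau).
\end{aligned}
$$

Submodularity gives $\ell(O)\ge(1-\kappa)f(O)$. Take expectations, average over $\tau$, and apply (14). Since $S=S^{\tau^\star}$ with $\tau^\star$ uniform and independent of the run, we obtain (11).

If $C>\mathsf{OPT}$, then (12) and (13) are trivial. Otherwise Lemma 4 gives $\sum_im_i\le(k+2)\mathsf{OPT}$, so the last term of (11) is at most $\epsilon\,\mathsf{OPT}$. Together with $C(S)\le C$, this proves both bounds. ∎

**Remark 3 (Comparison with Earlier Guarantees).** The bound (12) exceeds (2) whenever $C\le(1-8\epsilon)\mathsf{OPT}$ and $\mathsf{OPT}>0$. For every $\kappa>0$, the coefficient of $\mathsf{OPT}$ in (11) exceeds $1-\kappa/e$, and hence $1/(1+\kappa)$.

Tuning A also implies the curvature bound of [2], in expectation and up to the regret term. Let $v=\mathbb Ef(S)$ and $c=\mathbb E\,C(S)$. Since $\mathsf{coin}_i(S)\le\kappa f(s_i)$ and $f(S)\ge(1-\kappa)\sum_if(s_i)$, we have $\kappa v-(1-\kappa)c\ge0$. Multiply this by $\alpha(1+\kappa)-\kappa>0$, add it to (11), and divide by $1-\kappa+\alpha\kappa$. Apart from the regret term, the result is $(1+\kappa)v+\kappa c\ge\mathsf{OPT}$.

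These gains have costs. RAG is deterministic and transmits one action per agent. TH transmits $T$ actions, evaluates sets containing up to two of the agent's own actions, and uses the shared index $\tau^\star$. Without that index, (11) holds for the average over the $T$ rounds.

### C. Approximation Guarantee of CS

**Theorem 2 (Coefficient One).** Under (4), the output $S$ of CS satisfies
$$\mathbb Ef(S)\ge(1-\epsilon)\,\mathsf{OPT}-\mathbb E\,C(S)\ge(\mathsf{OPT}-C)-\epsilon\,\mathsf{OPT}.$$
On any family of directed networks of subexponential growth, its round count and per-agent resources depend only on $\epsilon$ and $K$.

*Proof.* We first show that each agent $i$ is inactive with probability at most $\epsilon$. Only the at most $D$ agents $v$ with $d(v,i)\le R$ can lead $i$. Scan them in decreasing order, and stop at the first with $\xi_v\ge d(v,i)$. The scan stops, because $v=i$ qualifies. By memorylessness, equality holds at the stopping point with probability $\epsilon/2$. Truncating the radii can alter the outcome only if one of these agents has $\xi_v\ge R$. By (4), that has probability at most $\epsilon/2$.

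Order the clusters in reverse topological order, so that no agent has an in-neighbor in an earlier cluster. Order each cluster by agent index. The predecessors of an active agent $i$ then consist of $P_i$ and a subset of $\mathcal N_i^c$. By Lemma 1, as in [1], [8], the marginal gain of $s_i$ given its predecessors' actions is at least $g_i(S)-\mathsf{coin}_i(S)$. Therefore

$$f(S)+C(S)\ge\sum_{i\text{ active}}g_i(S)\ge\sum_{i\text{ active}}g_i(O)\ge\sum_{i\text{ active}}f(o_i\mid\{o_1,\dots,o_{i-1}\}).$$

The second inequality holds because each cluster maximizes its own sum, and the third by submodularity. The terms $f(o_i\mid\{o_1,\dots,o_{i-1}\})$ are deterministic and nonnegative, and their sum over $\mathcal N$ is $\mathsf{OPT}$. Taking expectations proves the bound. The resource claim follows from Proposition 2 and $\Delta<D$. ∎

**Remark 4 (Centralization vs. Decentralization).** On an arbitrary network, one can declare all agents active with a common leader and take $D=n$. The same proof then gives $f(S)\ge\mathsf{OPT}-C$ deterministically, at exponential cost. Thus local information alone forces no multiplicative loss. Such a loss arises only from limits on computation or communication.

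## VI. Tightness in Covering Tasks

Let $\rho_k\triangleq1-(1-1/k)^k$. Since $(1-1/k)^{k-1}\ge1/e$, we have $\rho_k\le1-1/e+1/(ek)$.

**Theorem 3 (Limits).** Fix $k\ge2$ and $\delta>0$. There are constants $\Delta_0,K_0,c_0>0$ such that (a) and (b) hold even on undirected $k$-colorable networks of degree at most $\Delta_0$, with at most $K_0$ actions per agent, a coverage objective, and $C=0$.

(a) Unless NP = RP, no polynomial-time algorithm, even a centralized one, guarantees $\mathbb Ef(S)\ge(\rho_k+\delta)\mathsf{OPT}$.

(b) No algorithm obeying Assumption 1 guarantees this bound in at most $c_0\log n$ rounds. This holds even with unlimited computation, unlimited message length, and shared randomness.

In addition:

(c) If an algorithm obeying Assumption 1 guarantees $\mathbb Ef(S)\ge\alpha\,\mathsf{OPT}-\beta C$ on all edgeless networks, for constants $\alpha$ and $\beta$, then $\beta\ge\alpha$.

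Parts (a) and (b) adapt Feige's partition-system construction [11]. The principle that expansion obstructs local coordination, used in (b), also appears in [22].

*Proof.* A *projection game* consists of a biregular bipartite graph with sides $U,W$ and a map $\pi_e:[K]\to[L]$ for each edge $e$. Its value is the largest fraction of edges $e=(u,v)$ that satisfy $\pi_e(\lambda(u))=\mu(v)$, over all labelings $\lambda:U\to[K]$ and $\mu:W\to[L]$.

*The covering instance.* Given such a game, create an agent $(h,u)$ with $K$ actions for each $h\in[k]$ and $u\in U$. A random *test* consists of:

- a uniform vertex $v\in W$;
- independent uniform edges $e_h=(u_h,v)$ at $v$, for $h\in[k]$;
- an independent uniform function $z:[L]\to[k]$.

Action $a$ of agent $(h,u)$ covers the test if $u=u_h$ and $z(\pi_{e_h}(a))=h$. Let $f(A)$ be the probability that some action in $A$ covers the test.

Link $(h,u)$ and $(h',u')$ if $h\ne h'$ and $u,u'$ have a common neighbor. This network is $k$-colorable, and has bounded degree when the game does. Non-adjacent agents cover disjoint sets of tests, so $C=0$.

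If the game has value $1$, use a satisfying labeling in every layer $h$. The $k$ projected labels of each test then coincide, so every test is covered and $\mathsf{OPT}=1$.

Now consider any joint action $S$, given by labelings $\lambda_1,\dots,\lambda_k$. If the $k$ projected labels of a test are distinct, the test is covered with probability $\rho_k$ over $z$. Hence

$$f(S)\le\rho_k+\sum_{h<h'}\Pr\big[\pi_{e_h}(\lambda_h(u_h))=\pi_{e_{h'}}(\lambda_{h'}(u_{h'}))\big]. \tag{15}$$

*(a)* We use the following consequence of the PCP theorem and parallel repetition [11], [23]. For every $\zeta>0$, it is NP-hard to distinguish projection games of value $1$ from those of value at most $\zeta$, even when degrees and label sets are bounded by constants depending only on $\zeta$.

Each probability in (15) is at most the value of the game. Indeed, it is the expected fraction of edges satisfied when $U$ is labeled by $\lambda_h$ and each $v$ is labeled by projecting $\lambda_{h'}$ along a random incident edge.

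Take $\zeta=\delta/k^2$. In the low-value case, every $S$ has $f(S)\le\rho_k+\delta/2$. In the value-$1$ case, the assumed algorithm exceeds this threshold with probability at least $\delta/2$, since $f\le1$. As $f$ is computable in polynomial time, this gives NP = RP.

*(b)* For every $\zeta>0$ there are a degree $d$ and arbitrarily large $d$-regular graphs whose nontrivial normalized eigenvalues have square at most $\zeta$ [24]. Take $\zeta=\delta/(2k^2)$ and such a graph on $m$ vertices. Let $U$ and $W$ be copies of its vertex set, joined according to adjacency. Set $K=L\ge1/\zeta$ and $\pi_{(u,v)}=\phi_u$, where the $\phi_u$ are independent uniform permutations of $[K]$. Labeling each $u$ by $\phi_u^{-1}(1)$ shows that the game has value $1$.

Fix all random bits of an $r$-round algorithm, and let $X_{h,u}\triangleq\phi_u(\lambda_h(u))$ be its projected outputs. These have two properties.

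- Replacing every $\phi_u$ by $\psi\circ\phi_u$, for a common permutation $\psi$, leaves $f$ unchanged and hence leaves the outputs unchanged. So each $X_{h,u}$ is uniform on $[K]$.
- By Assumption 1, $X_{h,u}$ depends only on permutations within distance $2(r+1)$ of $u$ in the $d$-regular graph. So $X_{h,u}$ and $X_{h',u'}$ are independent when $u,u'$ are more than $4(r+1)$ apart.

Let $y_{h,a}$ be the fraction of vertices $u$ with $X_{h,u}=a$. The two properties give
$$\mathbb E\sum_ay_{h,a}\,y_{h',a}\le\frac1K+\frac{d^{4r+5}}m.$$
In a test, $u_h$ and $u_{h'}$ are the endpoints of a two-step random walk from a uniform vertex. Apply the eigenvalue bound to the indicator vectors of each label. The corresponding probability in (15) is then at most
$$\sum_a\big(y_{h,a}y_{h',a}+\zeta\sqrt{y_{h,a}y_{h',a}}\big)\le\sum_ay_{h,a}y_{h',a}+\zeta.$$

For small enough $c_0$ and $r\le c_0\log(km)$, we have $d^{4r+5}/m\to0$. Thus $\mathbb Ef(S)\le\rho_k+\delta/2+o(1)$. The same bound holds after averaging over the algorithm's random bits, and hence for some fixed choice of permutations.

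*(c)* Take $n=K^2$ isolated agents, $K-1$ common elements, and one private element per agent, all of unit weight. Each agent has one action for each common element and one for its private element, listed in a uniformly random order. Then $\mathsf{OPT}=C=n$.

An agent sees only $f(A)=|A|$ on its own actions, so it selects its private element with probability $1/K$. Therefore $(\alpha-\beta)n\le\mathbb Ef(S)\le n/K+K=2\sqrt n$. Let $n\to\infty$. ∎

**Remark 5 (Optimal Coefficients).** Suppose NP ≠ RP, and consider the best coefficient of $\mathsf{OPT}-C$ achievable in polynomial time on $k$-colorable networks, up to an arbitrarily small error $\epsilon\,\mathsf{OPT}$. By Theorems 1 and 3, it lies in
$$\Big[1-\frac1e+\frac1{200k},\ \ 1-\frac1e+\frac1{ek}\Big].$$
When $C=0$, the bounds (13) and $\rho_k$ place the optimal gain over $1-1/e$ between $\frac{1+o(1)}{4ek}$ and $\frac{1+o(1)}{2ek}$.

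Theorem 3 also delimits Theorem 2. The growth assumption cannot be replaced by bounded degree, and the coefficient of $C$ cannot be lowered to a constant below $1$.

## VII. Conclusion

**Summary.** We improved the coefficient $1/2$ of [1] to $1-1/e+\Theta(1/k)$ on $k$-colorable networks, and to $1$ on networks of subexponential growth. Both guarantees hold in expectation, up to an arbitrarily small error, for the same objectives and the same decentralization term as in [1]. The first has the optimal order in $k$, and the second has the optimal coefficient.

**Future Work.** The constant in the $\Theta(1/k)$ term remains open. It is also open whether the coefficient in (12) can be reached with the same resources and no shared randomness. Finally, our analysis is worst-case, and the practical performance of both algorithms remains to be tested.
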